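# One Identity for Two Rates: A Short Convergence Proof for Split Learning with Compressed Feature Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Zhou, Qu, Lyu, Cai and Ye for Split Learning (SL) with compressed feature maps. The theorem provides two rates, one for gradient errors aligned with the true gradient and one for arbitrary errors. We regroup the standard smoothness inequality so that both rates are read off from a single remainder term. The argument needs no bias–variance decomposition and no absorption of gradient terms. It also extends the learning-rate limits $1/(2L)$ and $1/(4L)$ to $1/L$ and halves the second bound. The original definition of the error parameter omits a square that appears in its proof. We restore the square and show that both rates are false without it.

## 1 Introduction

Edge devices often hold useful data but lack the resources to train a large neural network. Split Learning (SL) [5, 10] lets each device evaluate only the first layers and send the resulting feature map to a server. This transmission recurs at every iteration, so it is natural to compress it. However, the server's gradient depends nonlinearly on the feature map, and even an unbiased compressor can bias the updates.

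Zhou et al. [11, Theorem 3] quantify the effect on training. Let $L$ be the smoothness constant of the objective $F$, and let $\gamma$ be its expected decrease over $T$ iterations. Let $\sigma^2$ bound the sampling variance, and let $\varepsilon^2$ bound the mean squared gradient error caused by compression. Write

$$
G=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta_t)\|^2,\qquad
R=\sqrt{\frac{\gamma L(\sigma^2+\varepsilon^2)}{T}}. \tag{1}
$$

For a tuned learning rate $\eta$, their theorem gives $G\le 4R$ if $\eta\le 1/(2L)$ and the gradient error always has a non-negative inner product with the true gradient. Without this alignment, it gives $G\le 8R+2\varepsilon^2$ if $\eta\le 1/(4L)$.

Their proof bounds the second moment of the update. This creates an extra multiple of $\|\nabla F\|^2$, which must be absorbed differently in the two cases. We keep the contribution of $\nabla F$ exact, so the cases separate only in the last line.

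This paper makes three contributions:

- We derive both rates from one identity and one telescoping sum. The proof is self-contained, including the passage from feature errors to gradient errors.
- The same proof gives $G\le 4R$ under alignment and $G\le 4R+\varepsilon^2$ in general, whenever the tuned learning rate is at most $1/L$.
- We show that the missing square in the definition of $\varepsilon^2$ in [11] is necessary, and that our aligned bound fails beyond $1/L$.

## 2 Related Work

### 2.1 Split Learning

We use the SplitFed model [10] as formulated in [11]. Castiglia et al. [2, Lemma 1] earlier controlled the gradient error of compressed embeddings through Hessian and Jacobian bounds. Our Lemma 1 is the corresponding estimate of [11, Lemma 2], proved as a Lipschitz bound. Recent analyses of feature sparsification [6] and residual compression [7] also treat compression as a perturbation of the stochastic gradient, for other training protocols.

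### 2.2 Stochastic Gradient Descent

**Biased gradient analyses.** The simplest earlier argument that we know for arbitrary errors is that of Ajalloeian and Stich [1, Lemmas 2 and 3]; see also [9, Theorem 3.1]. It splits the update into its conditional mean and centered noise. Adapted to SL, it also yields $4R+\varepsilon^2$ for $\eta\le 1/L$, so we claim no priority for these constants. Its bound sees only the norm of the bias and therefore does not give the aligned rate. The framework of Demidovich et al. [3] can express both situations through bounds on the first and second moments, with different constants for each.

**Descent identities.** Ghadimi and Lan [4, Eq. (2.8)] expand the smoothness inequality around the true gradient in their analysis of unbiased SGD. Our identity (7) is a regrouping of their expansion. At $\eta=1/L$, it is the polarization identity used in [1] and [8, Lemma 2]. Our contribution is the choice of grouping, which lets one remainder decide both rates.

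## 3 Feature Map Compression

This section fixes the model, bounds the gradient error, and proves the convergence theorem.

### 3.1 Problem Formulation

There are $N$ clients. The vector $\theta=[\theta^c,\theta^s]$ collects the client-side and server-side parameters, and $F(\theta)$ is the objective without compression. In each iteration, client $i$ draws a mini-batch $(x_i,y_i)$ and computes $z_i=f_i^c(\theta^c;x_i)$. Let $A_i$ be the Jacobian of $z_i$ with respect to $\theta^c$. The server receives $z_i+\delta_i$, where $\delta_i$ is the compression error, and evaluates its loss $f_i^s$.

As in [11], backpropagation treats the compressor as the identity. A received feature map $z$ therefore produces the gradient

$$
h_i(z)=\big[A_i^\top\nabla_z f_i^s(\theta^s;z,y_i),\ \nabla_{\theta^s}f_i^s(\theta^s;z,y_i)\big].
$$

The uncompressed gradient, the compressed gradient, and the mean compression error are

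$$
g=\frac1N\sum_{i=1}^N h_i(z_i),\qquad
\hat g=\frac1N\sum_{i=1}^N h_i(z_i+\delta_i),\qquad
E=\frac1N\sum_{i=1}^N\|\delta_i\|.
$$

A subscript $t$ marks the iteration. Training starts from a fixed $\theta_1$ and follows $\theta_{t+1}=\theta_t-\eta\hat g_t$. The errors $\delta_i$ may depend arbitrarily on the current mini-batches and on the past.

**Assumption 1 (Smoothness).** The gradient $\nabla F$ is $L$-Lipschitz, with $L>0$.

**Assumption 2 (Unbiased Sampling).** $\mathbb E[g_t\mid\theta_t]=\nabla F(\theta_t)$.

**Assumption 3 (Sampling Variance).** $\mathbb E\|g_t-\nabla F(\theta_t)\|^2\le\sigma^2$, with $\sigma>0$.

**Assumption 4 (Bounded Derivatives).** Each $A_i$ has operator norm at most $J$. Both $\nabla_z f_i^s$ and $\nabla_{\theta^s}f_i^s$ are $H$-Lipschitz in $z$.

Assumptions 1–3 are those of [11]. There, $J$ and $H$ bound the Frobenius norms of the client Jacobian and the server Hessian. These bounds imply Assumption 4 by the mean value inequality, since the Frobenius norm of a matrix dominates the operator norm of each of its blocks.

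### 3.2 Gradient Analysis

**Lemma 1 (Gradient Error).** *Under Assumption 4, $\|\hat g-g\|^2\le(1+J^2)H^2E^2$.*

*Proof.* The two blocks of $h_i$ are $JH$-Lipschitz and $H$-Lipschitz, so $\|h_i(z_i+\delta_i)-h_i(z_i)\|\le H\sqrt{1+J^2}\,\|\delta_i\|$. Average over $i$ and apply the triangle inequality. ∎

### 3.3 Convergence Analysis

**Theorem 2 (Convergence under Compression).** *Let Assumptions 1–4 hold. Let $\varepsilon\ge0$ and $\gamma>0$ be real numbers with*

$$
\varepsilon^2\ge(1+J^2)H^2\,\frac1T\sum_{t=1}^T\mathbb E[E_t^2],\qquad
\gamma\ge\mathbb E\big[F(\theta_1)-F(\theta_{T+1})\big]. \tag{2}
$$

*Suppose that*

$$
\eta=\sqrt{\frac{\gamma}{TL(\sigma^2+\varepsilon^2)}}\le\frac1L. \tag{3}
$$

*Then the quantities in (1) satisfy*

$$
G\le 4R+(1-L\eta)\,\varepsilon^2. \tag{4}
$$

*If also $\sum_{t=1}^T\mathbb E\langle\nabla F(\theta_t),\hat g_t-g_t\rangle\ge0$, then*

$$
G\le 4R. \tag{5}
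$$

All expectations involved are finite. Indeed, $\nabla F$ grows at most linearly and $|F|$ at most quadratically. Assumption 3, Lemma 1 and the first inequality in (2) then make every $\hat g_t$ and $\theta_t$ square integrable, by induction.

*Proof.* Put $s=L\eta\in(0,1]$. At iteration $t$, abbreviate $a=\nabla F(\theta_t)$, $v=\hat g_t$ and $e=\hat g_t-g_t$. Assumption 1 gives

$$
\frac2\eta\big(F(\theta_t)-F(\theta_{t+1})\big)
=\frac2\eta\int_0^\eta\langle\nabla F(\theta_t-rv),v\rangle\,dr
\ge 2\langle a,v\rangle-s\|v\|^2. \tag{6}
$$

Expanding $\|v-a\|^2$ verifies the identity

$$
2\langle a,v\rangle-s\|v\|^2=\|a\|^2-s\|v-a\|^2+(1-s)\langle a,2v-a\rangle. \tag{7}
$$

Apply $\overline{\mathbb E}=\frac1T\sum_{t=1}^T\mathbb E$ to (6) and (7). The left side of (6) telescopes to at most $2\gamma/(\eta T)=2R$. Since $v-a=(g_t-a)+e$, Assumption 3, Lemma 1 and (2) give $s\,\overline{\mathbb E}\|v-a\|^2\le2s(\sigma^2+\varepsilon^2)=2R$. In the last term, Assumption 2 lets us replace $v$ by $a+e$. Hence

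$$
G+(1-s)\,\overline{\mathbb E}\langle a,a+2e\rangle\le4R. \tag{8}
$$

If $\overline{\mathbb E}\langle a,e\rangle\ge0$, the second term is non-negative, which gives (5). In every case, $\langle a,a+2e\rangle=\|a+e\|^2-\|e\|^2\ge-\|e\|^2$, which gives (4). ∎

**Remark 1.** Taking equality in (2) recovers [11, Theorem 3], with $\varepsilon^2$ as discussed in Section 4.1. Alignment at every iteration implies the hypothesis of (5), and (4) implies $G\le8R+2\varepsilon^2$. Both original learning-rate ranges lie in $(0,1/L]$. If $F$ is bounded below, any positive $\gamma\ge F(\theta_1)-\inf F$ is also admissible, so $\gamma$ need not depend on the run.

**Remark 2.** Identity (7) interpolates between two extremes. At $s=1$, the loss in progress is the squared error $\|v-a\|^2$. At $s=0$, progress is linear in $v$, so sampling noise averages out and only the bias matters. A general step pays these two costs with weights $s$ and $1-s$.

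## 4 Comparison with Earlier Analyses

This section examines the hypotheses and compares the proofs. Theorem 2 does not depend on it.

### 4.1 Error Analysis

The statement in [11] prints

$$
\varepsilon^2=(1+J^2)H^2\,\frac1T\sum_{t=1}^T E_t. \tag{9}
$$

The one-step estimates in its Appendix A contain $E_t^2$, and the exponent is lost when they are summed. Condition (2) restores it and takes an expectation, since $E_t$ may be random. If all $E_t\le1$, the printed value (or its expectation, when random) satisfies (2), so Theorem 2 covers it as well. In general, the correction cannot be avoided.

**Theorem 3 (Necessity of the Conditions).**

*(a) With $\varepsilon^2$ defined by (9), both bounds of [11, Theorem 3] can fail.*

*(b) Bound (5) can hold with equality at $\eta=1/L$. For every $\eta\in(1/L,2/L)$, it can fail while all other hypotheses of Theorem 2 hold.*

*Proof.* Appendix A gives the examples. ∎

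### 4.2 Proof Complexity

The proof in [11] splits $\|\hat g_t\|^2$ and decomposes $\mathbb E\|g_t\|^2$ into a squared mean and a variance. It then branches. Each branch absorbs the extra gradient terms under its own learning-rate restriction, telescopes, and substitutes the learning rate. Our proof has no such decomposition or absorption, and it telescopes and substitutes once.

The route through [1] first recenters $\hat g_t$ at its conditional mean. This requires bounds on the resulting bias and variance, because $\hat g_t-g_t$ depends on the mini-batch. It then decomposes the second moment and applies polarization, and it still needs a separate estimate for the aligned rate. Our proof never forms the conditional mean of $\hat g_t$, and (8) contains both rates.

## 5 Conclusion

Both convergence rates for SL with compressed feature maps follow from inequality (8). Its remainder is non-negative for aligned errors and at least $-\varepsilon^2$ for arbitrary errors. The split architecture enters only through Lemma 1, so the proof applies to any perturbation of unbiased stochastic gradients with a bounded mean square.

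## Appendix A: Proof of Theorem 3

All examples have $N=T=1$ and scalar parameters, and $\gamma$ is the exact expected decrease.

**(a)** Take $f^c=\theta^c$ and $f^s=z^2/2$, so that $F=(\theta^c)^2/2$. Then $L=J=H=1$, also in the Frobenius norm. There is no sampling noise, so every $\sigma>0$ is admissible. With $\eta=1/4$, the update is $\theta_2^c=\theta_1^c-(\theta_1^c+\delta)/4$. Consider two runs.

| Error | $\theta_1^c$ | $\delta$ | $\theta_2^c$ | $\gamma$ | $\sigma^2$ | $\varepsilon^2$ from (9) | $R$ | Claimed bound | $G$ |
|---|---|---|---|---|---|---|---|---|---|
| Aligned | $72$ | $500$ | $-71$ | $143/2$ | $144$ | $1000$ | $286$ | $4R=1144$ | $5184$ |
| Opposed | $20$ | $-18$ | $39/2$ | $79/8$ | $122$ | $36$ | $79/2$ | $8R+2\varepsilon^2=388$ | $400$ |

In both runs $\gamma/(\sigma^2+\varepsilon^2)=1/16$. Thus $\eta=1/4$ is the prescribed learning rate, and it meets both restrictions of [11]. In both runs, $G$ exceeds the claimed bound.

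**(b)** Let $x$ be uniform on $\{-1,1\}$. Take $f^c=x$, $f^s=L(\theta^s+z)^2/2$ and $\delta=x$. Then $F=L((\theta^s)^2+1)/2$, and we may use $J=0$ and $H=\sigma=\varepsilon=L$. The gradient error $[0,Lx]$ has mean zero, so the alignment hypothesis of (5) holds.

For $s=L\eta\in(0,2)$, choose $(\theta_1^s)^2=8s/(2-s)$. The update is $\theta_2^s=(1-s)\theta_1^s-2sx$, so

$$
\gamma=\frac L2\Big(s(2-s)(\theta_1^s)^2-4s^2\Big)=2Ls^2.
$$

Hence the equality in (3) holds, $R=2L^2s$, and

$$
G=L^2(\theta_1^s)^2=\frac{4R}{2-s}.
$$

This equals $4R$ at $s=1$ and exceeds $4R$ for $1<s<2$. ∎
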